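# On the Gradient Complexity of Learning from Few Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of gradient queries needed to minimize the population risk of Lipschitz convex losses when the learner sees only batch averages and uses at most $m$ distinct batches. With a fresh batch at every step, $O(1/\alpha^2)$ queries give excess risk $\alpha$. With a single batch, Amir, Carmon, Koren and Livni proved that $\Omega(1/\alpha^4)$ are needed, in dimension exponential in the sample size.

We first determine the complexity for every $m$. In high dimension it is $\Theta(\alpha^{-2-2/(2^m-1)})$, with constants independent of $m$. Thus two batches cost $\alpha^{-8/3}$ queries, and $\log_2\log(1/\alpha)\pm O(1)$ batches are necessary and sufficient to match SGD. The lower bound covers all randomized learners, including those that choose overlapping batches adaptively.

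We then consider the dimension in which full-batch methods become slow. We show that any full-batch method making $o(1/\alpha^4)$ queries in dimension $d$ needs $\Omega(\alpha^{10}\sqrt{d/\log d})$ examples. This improves the dependence on $d$ from a logarithm to a square root, and noisy gradient descent shows that the square root is optimal.

## 1 Introduction

In stochastic convex optimization (SCO), a learner receives $n$ independent convex losses from an unknown distribution and must approximately minimize their expectation. For $1$-Lipschitz losses on the unit ball, stochastic gradient descent (SGD) achieves excess risk $O(T^{-1/2})$ with $T$ examples and $T$ gradients, which is optimal [NY83]. Its analysis uses a fresh example at every step.

Reusing examples has a cost. Gradient descent on the empirical risk achieves $O(T^{-1/4}+n^{-1/2})$ [BFGT20], and this is tight [AKL21]. Amir, Carmon, Koren and Livni [ACKL21] showed that the rate $T^{-1/4}$ is a limit of the oracle itself: no algorithm that sees only full-batch gradients can improve on it.

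This leaves two questions.

1. *What happens between one batch and a fresh batch per step?* To our knowledge, no lower bound for general algorithms beyond the classical $T^{-1/2}$ was known even for two batches.
2. *In what dimension does the full-batch barrier appear?* The construction of [ACKL21] has dimension exponential in $n$, so it only forces $n=\Omega(\log d)$. Lower bounds in polynomial dimension have since been proved for gradient descent [SSK25, Liv24], but they follow the trajectory of that particular algorithm.

We answer the first question up to universal constants. For the second, we find the optimal dependence on $n$, up to a logarithm.

**Batch oracles.** A query in our model consists of a point and a subset of the sample. The answer is the average loss and the average subgradient over that subset. The learner makes $T$ queries and may use at most $m$ distinct subsets. This covers multi-epoch training over a fixed partition of the data, and learning from $m$ data holders who release only aggregates. The cases $m=1$ and $m=T$ include full-batch methods and SGD.

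### 1.1 Results

**Any number of batches.** In sufficiently high dimension, and for $n\ge 2m$, the minimax excess risk is
$$\Theta\Big(T^{-\frac12+2^{-m-1}}+n^{-1/2}\Big)$$
(Theorems 1 and 2). Given at least $C/\alpha^2$ examples, the number of queries needed for excess risk $\alpha$ is therefore as follows.

| Batches | $1$ | $2$ | $3$ | $m$ | $\log_2\log(1/\alpha)$ |
|---|---|---|---|---|---|
| Queries | $\alpha^{-4}$ | $\alpha^{-8/3}$ | $\alpha^{-16/7}$ | $\alpha^{-2-2/(2^m-1)}$ | $\alpha^{-2}$ |

No constant number of batches matches SGD, however large the batches are.

**Full batch, polynomial dimension.** Every full-batch method has worst-case excess risk $\Omega(T^{-1/4})$ as soon as $d\ge Cn^2T^5\log(2n)$ (Theorem 3). When $d\le n^2/T^2$, noisy gradient descent achieves $O(T^{-1/2})$. The barrier therefore appears at $d\approx n^2$, up to factors of $\log n$ and $\mathrm{poly}(T)$.

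### 1.2 Techniques

The exponent comes from a recursion. Suppose the learner must move a distance $\gamma$ along a hidden direction $e$. A slope of $\rho\approx\alpha/\gamma$ makes this move necessary for accuracy $\alpha$. If the gradients have the form $\rho e+X_t$ with orthonormal $X_t$, then any combination of $T$ of them that makes the move leaves a residue of norm at least
$$\gamma'\approx\frac{\gamma^2}{\alpha\sqrt T}$$
in the span of the $X_t$. We penalize this residue in the population, but not on the examples used to produce it. Removing it requires a new batch and poses the same problem at scale $\gamma'$. After $m$ batches the residue has norm about $(\alpha\sqrt T)^{-(2^m-1)}$, and it must be at most $\alpha$. Our algorithm follows the same recursion.

The main obstacle is to make each stage use up a whole batch. Near a kink of the loss, a learner can find a point at which just one example of a batch changes its gradient. Taking differences then isolates that example and defeats the averaging. We prevent this with a random piecewise linear hinge whose kinks cannot be located in $T$ queries.

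For the full-batch bound, the loss must recognize the entire sample from the query point. Each example contributes only $1/n$ to a gradient, and the learner can try to cancel even this. We use an auxiliary function whose gradients amplify the trace of the sample, and whose gradients cannot be combined to erase it.

### 1.3 Related work

The closest work is [ACKL21]. From it we take two ideas: hiding the useful direction behind fresh coordinates, and steering the oracle with a small sample-dependent linear term. Penalties that vanish on the sample go back to [SSSS10], and their implementation by nearly orthogonal vectors to [Fel16]. The works [SSK25, Liv24] encode the sample in the iterates of gradient descent. The latter shows that gradient descent can need $\tilde\Omega(d)$ examples. The work [VKL25] proves lower bounds for multi-pass SGD. Our passage from span-restricted to general algorithms is a version of the random embedding method [WS16]. Our hinge resembles the recursive one-dimensional constructions of [NY83].

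Our algorithm is the iterative localization method of Feldman, Koren and Talwar [FKT20] with a different schedule. It is also related to minibatch proximal methods [WWS17]. In [FKT20] the regularization grows geometrically over logarithmically many batches, whereas ours grows doubly exponentially. Schedules of this shape are familiar from batched bandits [PRCS16, GHRZ19]. There the restricted resource is adaptivity, while our learners are fully adaptive.

## 2 Preliminaries

**Notation.** We write $\mathcal W$ for the Euclidean unit ball of $\mathbb R^d$, $[k]=\{1,\dots,k\}$, and $(s)_+=\max\{s,0\}$. For a coordinate $x$ of a space $\mathbb R^I$, the corresponding basis vector is $e(x)$. The letters $c,C$ denote positive universal constants.

**Stochastic convex optimization.** An instance consists of a distribution $\mathcal D$, convex $1$-Lipschitz losses $\ell_z:\mathbb R^d\to\mathbb R$, and a rule selecting a subgradient $\nabla\ell_z(w)$. As in [ACKL21], the rule depends only on $z$ and $w$. The population risk is $F(w)=\mathbb E_{z\sim\mathcal D}\,\ell_z(w)$, and the excess risk of $w$ is $F(w)-\min_{\mathcal W}F$.

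**Definition 1 (Batch oracle).** Let $z_1,\dots,z_n$ be independent draws from $\mathcal D$. On a query $(w,B)$ with $w\in\mathcal W$ and $\emptyset\ne B\subseteq[n]$, the oracle returns
$$F_B(w)=\frac1{|B|}\sum_{i\in B}\ell_{z_i}(w)\qquad\text{and}\qquad \frac1{|B|}\sum_{i\in B}\nabla\ell_{z_i}(w).$$

**Definition 2 (Learner).** An $(m,T)$-learner is a randomized algorithm that makes $T$ adaptive queries $(w_t,B_t)$, uses at most $m$ distinct sets $B_t$, and outputs $w_{T+1}\in\mathcal W$. It has no other access to the data. It is *full-batch* if $B_t=[n]$ for all $t$.

Without loss of generality, a learner is defined and obeys these limits on every sequence of answers.

**Gaussian embeddings.** Let $I$ be finite and let $U\in\mathbb R^{d\times I}$ have independent $N(0,1/d)$ entries. For fixed $g\in\mathbb R^I$, and $w\in\mathcal W$ independent of $Ug$, standard tail bounds give
$$\Pr\big[\tfrac12\|g\|\le\|Ug\|\le2\|g\|\big]\ge1-2e^{-d/4},\qquad \Pr\big[|\langle Ug,w\rangle|>\tau\|g\|\big]\le2e^{-d\tau^2/2}.\tag{1}$$

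A *piece* is an affine function $y\mapsto\langle g,y\rangle+c$ on $\mathbb R^I$, and $g$ is its *slope*. To answer a query at $w$ with this piece is to return $(\langle Ug,w\rangle+c,\ Ug)$. The following lemma is proved in Appendix A.

**Lemma 1.** Fix a deterministic learner and a finite set $\mathcal P$ of pieces, and suppose
$$d\tau^2\ge2\log\big(200(T+1)|I||\mathcal P|^T\big).$$
With probability at least $0.99$, the following holds for all $0\le t\le T$ and all sequences of $t$ pieces from $\mathcal P$. If the first $t$ queries are answered with these pieces, then $\|U^\top w_{t+1}-y'\|_\infty\le\tau$ for some $y'$ in the span of their slopes.

## 3 Learning with $m$ batches

Our main result is the following lower bound.

**Theorem 1.** For all $m,T\ge1$ there is a constant $C_{m,T}$ such that, for all $n\ge1$ and $d\ge C_{m,T}\,n^{11}$, every $(m,T)$-learner has expected excess risk at least
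$$\tfrac1{250}\,T^{-\frac12+2^{-m-1}}$$
on some instance.

The proof uses only that the indicator vectors of the batches span a space of dimension at most $m$. It therefore also covers learners that query arbitrary unions of $m$ disjoint blocks.

Together with the classical $\Omega(n^{-1/2})$ bound [NY83], Theorem 1 is tight.

**Theorem 2.** For all $d,m,T\ge1$ and $n\ge2m$, there is a deterministic $(m,T)$-learner, using fixed disjoint batches, whose expected excess risk on every instance is at most
$$18\max\Big\{4\,T^{-\frac12+2^{-m-1}},\ \sqrt{2/n}\Big\}.$$

The algorithm and its analysis are in Appendix B.

**Remark.** Our constant $C_{m,T}$ is exponential in a polynomial of $T$. Section 4 removes this dependence for $m=1$. We do not know whether it can be removed for $m\ge2$.

### 3.1 Proof of Theorem 1

We construct $8$-Lipschitz losses and divide by $8$ at the end. We use the following fact, proved in Appendix A.

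**Lemma 2.** There is $\Gamma=\Gamma(m)\ge1$ with the following property. Let $R\subseteq\mathbb R^N$ be spanned by at most $m$ vectors with entries in $\{0,1\}$, and let $E\subseteq[N]$. If restriction to $E$ is injective on $R$, then $\|\omega\|_\infty\le\Gamma\|\omega|_E\|_\infty$ for all $\omega\in R$.

**Parameters.** Let $\mathcal D$ be uniform on $[N]$, where $N=100n^2$. Set
$$M=2\sqrt T,\qquad K=\sum_{l=0}^mT^l,\qquad \rho_l=M^{-1+2^{l-m}}\quad(0\le l\le m).$$
Then $\rho_l\le1$, and the products $\pi_l=\prod_{i<l}\rho_i$ satisfy
$$\pi_l/\rho_l=M^{-l}/\rho_0.\tag{2}$$
The remaining parameters are
$$\Delta=\frac{\rho_0}{36K},\qquad \beta_1=\frac\Delta{16},\qquad \beta_{k+1}=\frac{\beta_k}{1400KT2^T},$$
$$\kappa=\beta_{T+1},\qquad\theta=\frac{\kappa\Delta}{8n\Gamma},\qquad\eta=\frac\theta{24KN},\qquad\tau=\frac{\eta\theta}4 .$$
In particular, $\kappa$, $\tau$ and $\eta N$ are at most $\Delta/24$, while $\tau$ and $6K\eta$ are at most $\theta/4$.

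**The random hinge.** Draw $r_k$ uniformly from $[\beta_k,2\beta_k]$, independently for $k\in[T]$. For independent uniform signs $\xi_i$, define
$$\phi_k(s)=\mathbb E_\xi\Big(s-\sum_{i\le k}\xi_ir_i\Big)_+,\qquad\phi=\phi_T.$$
These functions are convex and piecewise linear. Since $\sum_ir_i\le\Delta/4$, they all equal $(s)_+$ when $|s|\ge\Delta/4$. We write $\phi'$ for the left derivative.

**Hard problem instance.** We build a rooted tree in which each node $a$ has a label $J_a\subseteq[N]$. The root $o$ has depth $0$ and label $\emptyset$. Nodes of depth at most $m$ are called *inner*. Each inner node $a$ has a child $b=(a,\sigma,i)$ for every $\sigma\in\{-1,0,1\}^N$ and $i\in[T+1]$, with label $J_b=J_a\cup\operatorname{supp}\sigma$.

A vector $y\in\mathbb R^I$ has a coordinate $x_a$ for every node, and coordinates $u_a$ and $v_{a,z}$, $z\in[N]$, for every inner node. Put $\bar x_o=x_o+\frac12$, and $\bar x_a=x_a$ for $a\neq o$. When discussing a node $a$, we write $l(a)$ for its depth and $\rho$ for $\rho_{l(a)}$.

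For an inner node $a$ with children $b=(a,\sigma,i)$, define
$$p_{a,z}=|\rho\bar x_a-u_a-\kappa v_{a,z}|-\Delta,$$
$$q_b=\rho\bar x_a-x_b+\eta\sum_{z}\big(\sigma_zv_{a,z}-\theta|\sigma_z|\big)-2\Delta,\qquad Q_a=\max\{0,\max_bq_b\},$$
$$h_{a,z}=Q_a+\phi(p_{a,z}-Q_a)=\mathbb E_\xi\max\Big\{Q_a,\ p_{a,z}-\sum_i\xi_ir_i\Big\}.$$
The last expression shows that $h_{a,z}$ is convex in $y$ and, by Jensen's inequality, that $h_{a,z}\ge\max\{Q_a,p_{a,z}\}\ge0$. The loss is $\ell_z(w)=\Phi_z(U^\top w)$, where
$$\Phi_z(y)=\sum_{l=0}^mM^{-l}\max_{A}\sum_{a\in A}h_{a,z}(y).\tag{3}$$
In the $l$-th term, $A$ ranges over sets of at most $T^l$ nodes of depth $l$ whose labels do not contain $z$.

Subgradients are selected as follows.

- In $Q_a$, take the first maximizer in a fixed order that starts with the zero piece.
- In $p_{a,z}$, use $\operatorname{sign}(0)=1$.
- Set $\nabla h_{a,z}=(1-\phi')\nabla Q_a+\phi'\nabla p_{a,z}$, with $\phi'$ evaluated at $p_{a,z}-Q_a$. This vector vanishes when $h_{a,z}=0$.
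- In (3), take the first maximizing set of smallest size.

Each $\nabla h_{a,z}$ has norm at most $2$, and distinct nodes of the same depth involve disjoint coordinates. Every selected slope of $\Phi_z$ therefore has norm at most $\sum_l2M^{-l}T^{l/2}\le4$.

Call an inner node $a$ *quiet* at $y$ if $\bar x_a$, $u_a$, all $v_{a,z}$, and the coordinates $x_b$ of all its children are at most $\tau$ in absolute value. At a quiet node, $Q_a=0$ and $p_{a,z}<-\Delta/4$, so $h_{a,z}=0$.

**The learner does not find a kink.** Define
$$s_a=|\rho\bar x_a-u_a|-\Delta-Q_a.$$
As a function of $y$, this depends neither on $z$ nor on $r=(r_1,\dots,r_T)$. If $\|y\|_\infty\le2$, then $p_{a,z}-Q_a$ is within $2\kappa$ of $s_a$ for every $z$. Call $a$ *live* if $s_a>-\Delta/2$. Quiet nodes are not live.

**Lemma 3.** Fix the sample, the learner's coins, and a matrix $U$ whose columns have norm at most $2$. With probability at least $0.99$ over $r$, the following holds for every $k\le T$. If at most $K$ nodes are live at each of the first $k$ queries, then at query $k$ the function $\phi$ is affine on $[s_a-3\kappa,s_a+3\kappa]$ for every inner node $a$.

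*Proof.* Consider an auxiliary run in which query $k$ is answered using $\phi_k$ in place of $\phi$. Its $k$-th query depends only on $r_1,\dots,r_{k-1}$.

Let $\mathcal E_k$ be the event that at most $K$ nodes are live at this query and that, for one of them, $s_a$ is within $7\beta_{k+1}$ of a kink of $\phi_k$. The kinks are the $2^k$ numbers $\sum_{i\le k}\xi_ir_i$, and $r_k$ is uniform on an interval of length $\beta_k$. Hence
$$\Pr[\mathcal E_k]\le K2^k\cdot\frac{14\beta_{k+1}}{\beta_k}\le\frac1{100T}.$$

Suppose no $\mathcal E_k$ occurs. Suppose also that the real and auxiliary runs make the same $k$-th query, and that at most $K$ nodes are live there.

If $a$ is not live, both $\phi$ and $\phi_k$ vanish on $[s_a-3\kappa,s_a+3\kappa]$. If $a$ is live, then $\phi_k$ is affine within distance $7\beta_{k+1}$ of $s_a$. Since $3\kappa+\sum_{i>k}r_i\le7\beta_{k+1}$, on $[s_a-3\kappa,s_a+3\kappa]$ we have
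$$\phi(s)=\mathbb E_\xi\,\phi_k\Big(s-\sum_{i>k}\xi_ir_i\Big)=\phi_k(s).$$
In both cases $\phi$ is affine and equal to $\phi_k$ on the interval. The two runs thus receive the same $k$-th answer, and the lemma follows by induction. ∎

**The good event.** Let $w^*=-Ue(x_o)/(2\|Ue(x_o)\|^2)$, and let $\mathcal G$ be the event that all of the following hold.

1. The examples are distinct.
2. Every column of $U$ has norm in $[\frac12,2]$, and $\|Ug\|\le2\|g\|$ for every selected slope $g$ of every $\Phi_z$.
3. Every coordinate of $U^\top w^*$ other than $x_o$ is at most $\tau$ in absolute value.
4. The conclusion of Lemma 1 holds, with $\mathcal P$ the set of averages of at most $n$ selected pieces of the functions $\Phi_z$.
5. The conclusion of Lemma 3 holds.

We have $\log|I|=O_{m,T}(n^2)$. A selected piece of $\Phi_z$ is specified by at most $K$ nodes and, for each of them, a piece of $Q_a$, a sign, and a piece of $\phi$. So $\log|\mathcal P|=O_{m,T}(n^3)$. Also $1/\tau=O_{m,T}(n^4)$.

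Condition on $r$ and the coins when applying (1) and Lemma 1. For $d\ge C_{m,T}n^{11}$, each item contributes at most $0.01$ to the failure probability, so $\Pr[\mathcal G]\ge0.95$.

From now on we work on $\mathcal G$. The losses are then $8$-Lipschitz. Moreover, $w^*\in\mathcal W$ and every inner node is quiet at $U^\top w^*$, so $\min_{\mathcal W}F=0$.

**Proof notation.** Identify the sample with a set $S\subseteq[N]$, and batches with subsets of $S$. For a node $a$, let $R_a\subseteq\mathbb R^N$ be spanned by the indicators of the sets $B\setminus J_a$, where $B$ ranges over the batches used in the entire run. The argument on $\mathcal G$ is deterministic, so the adaptive choice of batches causes no difficulty.

For an inner node $a$ and a child $b=(a,\sigma,i)$, put
$$g_{a,z}=e(u_a)-\rho\, e(x_a)+\kappa\, e(v_{a,z}),\qquad g_b=e(x_b)-\rho\, e(x_a)-\eta\sum_z\sigma_z\,e(v_{a,z}).$$
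Thus $\nabla p_{a,z}=\pm g_{a,z}$ and $\nabla q_b=-g_b$. For a subtree $\mathcal K$ of inner nodes containing the root, let $V(\mathcal K)$ be the space of vectors
$$y'=\sum_{b\in\mathcal K\setminus\{o\}}c_b\,g_b+\sum_{a\in\mathcal K}\sum_z\omega^a_z\,g_{a,z},\qquad c_b\in\mathbb R,\quad\omega^a\in R_a.$$
We mark the coordinates of $y'$ with primes. Those belonging to nodes outside $\mathcal K$ vanish. Setting $c_o=\frac12$, for $a\in\mathcal K$ we have
$$u'_a=\sum_z\omega_z^a,\qquad \bar x'_a+\rho u'_a=c_a-\rho\sum_bc_b,\qquad v'_{a,z}=\kappa\omega^a_z-\eta\sum_bc_b\,\sigma_z(b),\tag{4}$$
where $b$ ranges over the children of $a$ in $\mathcal K$.

**Each level uses up a batch.**

**Lemma 4.** On $\mathcal G$ there are subtrees $\{o\}=\mathcal K_0\subseteq\dots\subseteq\mathcal K_T$ such that, for every $t$:

(i) each node has at most $t$ children in $\mathcal K_t$;

(ii) each $a\in\mathcal K_t$ satisfies $J_a\subseteq S$ and $\dim R_a\le m-l(a)$;

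(iii) the slopes of the first $t$ answers lie in $V(\mathcal K_t)$.

*Proof.* The case $t=0$ is immediate. Assume the claim for $t-1$, and call the nodes of $\mathcal K=\mathcal K_{t-1}$ *known*. By (i) and (ii), known nodes are inner, at most $T^l$ of them have depth $l$, and $|\mathcal K|\le K$. Let $(w,B)$ be query $t$ and let $y=U^\top w$. Then $\|y\|_\infty\le2$, and Lemma 1 gives $y'\in V(\mathcal K)$ with $\|y-y'\|_\infty\le\tau$.

*Step 1: the form of the answer.* Every unknown inner node is quiet at $y$. The size limits in (3) are therefore not binding, and
$$\nabla\Phi_z(y)=\sum_{a\in\mathcal K:\ z\notin J_a}M^{-l(a)}\,\nabla h_{a,z}(y).$$
At most $K$ nodes are live, as was the case at all earlier queries. By Lemma 3, the number $\lambda_a=\phi'(p_{a,z}-Q_a)$ does not depend on $z$.

If $\lambda_a>0$, then $a$ is live, so $|\rho\bar x_a-u_a|>\Delta/2>2\kappa$. The sign in $\nabla p_{a,z}$ is then also independent of $z$. Hence node $a$ contributes to the answer a multiple of
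$$|B\setminus J_a|\,(1-\lambda_a)\nabla Q_a\ \pm\ \lambda_a\sum_{z\in B\setminus J_a}g_{a,z}.$$
The second term lies in $V(\mathcal K)$. So does the first, unless $\lambda_a<1$ and the selected piece of $Q_a$ is $q_b$ for an unknown child $b$.

Form $\mathcal K_t$ by adding all such children, at most one for each known node. It remains to prove (ii) for an added child $b=(a,\sigma,i)$.

*Step 2: $\omega^a$ is large.* Since $\lambda_a<1$, we have $p_{a,z}-q_b\le\Delta/4$. On the other hand, $|x_b|\le\tau$ gives
$$p_{a,z}-q_b\ge\Delta-u_a-2\kappa-\tau-2\eta N.$$
Thus $u'_a\ge\frac34\Delta-2\kappa-2\tau-2\eta N\ge\Delta/2$. Since $\omega^a$ is supported on $S$, (4) yields
$$\|\omega^a\|_\infty\ge\frac\Delta{2n}.\tag{5}$$

*Step 3: the new label covers the large entries of $\omega^a$.* For every sign vector $\sigma''$, some child $(a,\sigma'',i'')$ is unknown, and so its $x$-coordinate is at most $\tau$ in absolute value. Since $q_b$ is maximal, no change to $\sigma$ can increase $\sum_z(\sigma_zv_{a,z}-\theta|\sigma_z|)$ by more than $2\tau/\eta=\theta/2$. Changing a single entry shows that
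$$\sigma_z\ne0\implies|v_{a,z}|\ge\theta/2,\qquad\quad\sigma_z=0\implies|v_{a,z}|\le3\theta/2.\tag{6}$$
For $z\notin S$, (4) and the induction hypothesis give $v'_{a,z}=0$. So $|v_{a,z}|\le\tau<\theta/2$ and $\sigma_z=0$. Hence $J_b\subseteq S$.

Next, apply the second identity in (4) upward from the leaves of $\mathcal K$. Since $\rho\le1$, the known children $b'$ of $a$ satisfy
$$\sum_{b'}|c_{b'}|\le\sum_{a'\in\mathcal K\setminus\{o\}}\big(|x'_{a'}|+|u'_{a'}|\big)\le6K.$$
For $z\in E:=\{z:\sigma_z=0\}$, (4) and (6) now give $\kappa|\omega_z^a|\le\frac32\theta+\tau+6K\eta\le2\theta$. Thus
$$\|\omega^a|_E\|_\infty\le\frac{\Delta}{4n\Gamma}.\tag{7}$$

*Step 4: the dimension drops.* By (5), (7) and Lemma 2, restriction to $E$ is not injective on $R_a$. Its image, extended by zeros, is $R_b$. Hence $\dim R_b\le\dim R_a-1\le m-l(b)$. ∎

**Completing the proof of Theorem 1.** Let $y=U^\top w_{T+1}$ and $\mathcal K=\mathcal K_T$. Choose $y'\in V(\mathcal K)$ with $\|y-y'\|_\infty\le\tau$. Multiply the second identity in (4) by $\pi_{l(a)}$ and sum over $\mathcal K$. Since $\pi_{l+1}=\rho_l\pi_l$, the sum telescopes:
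$$\sum_{a\in\mathcal K}\pi_{l(a)}\big(\bar x'_a+\rho u'_a\big)=c_o=\tfrac12.\tag{8}$$

Fix $z\notin S$ and $a\in\mathcal K$. Some child $b=(a,0,i)$ lies outside $\mathcal K$. The inequalities $h_{a,z}\ge q_b$ and $h_{a,z}\ge p_{a,z}$ at $y$ give, respectively,
$$\rho\bar x'_a\le h_{a,z}+3\Delta,\qquad u'_a-\rho\bar x'_a\le h_{a,z}+3\Delta.$$
It follows that $\bar x'_a+\rho u'_a\le3(h_{a,z}+3\Delta)/\rho$.

By Lemma 4, no label in $\mathcal K$ contains $z$, and the nodes of $\mathcal K$ at each depth form an admissible set in (3). Combining (2) and (8),
$$\frac12\le\frac3{\rho_0}\sum_{a\in\mathcal K}M^{-l(a)}(h_{a,z}+3\Delta)\le\frac3{\rho_0}\big(\Phi_z(y)+3K\Delta\big).$$
Hence $\Phi_z(y)\ge\rho_0/12$. The losses are nonnegative and $n/N\le0.01$, so on $\mathcal G$ the excess risk is at least $0.99\rho_0/12$.

By averaging, there is a fixed pair $(U,r)$ for which $\mathcal G$ has probability at least $0.95$ over the sample and the coins. This pair satisfies item 2, so its losses divided by $8$ form a valid instance. Since $\rho_0\ge\frac12T^{-1/2+2^{-m-1}}$, the expected excess risk on this instance is at least $\frac1{250}T^{-1/2+2^{-m-1}}$. ∎

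## 4 Full-batch learning in polynomial dimension

For a single batch, a different construction works in much smaller dimension.

**Theorem 3.** Let $n,T\ge1$ and $d\ge Cn^2T^5\log(2n)$. Every full-batch learner making $T$ queries has expected excess risk at least $T^{-1/4}/1200$ on some instance.

The exponent of $n$ is optimal. This follows from the standard analysis of noisy gradient descent through differential privacy (cf. [BST14]), which we recall in Appendix C.

**Proposition 4.** There is a full-batch learner making $T$ queries whose expected excess risk is at most $\sqrt{2/T}+2\sqrt{dT}/n$.

**Corollary 5.** Suppose $8/\alpha^2\le T\le c/\alpha^4$. The number of examples that full-batch learners need to reach expected excess risk $\alpha$ within $T$ queries is
$$\Omega\Big(\alpha^{10}\sqrt{d/\log(2d)}\Big)\qquad\text{and}\qquad O\big(\sqrt d/\alpha^2\big).$$

The lower bound follows by solving the condition of Theorem 3 for $n$. The upper bound is Proposition 4 with $\lceil8/\alpha^2\rceil$ queries. We have not optimized the powers of $T$ and $\alpha$.

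### 4.1 Proof of Theorem 3

We again construct $8$-Lipschitz losses. The notation of Section 3.1 is reset. Let
$$\rho=\frac{T^{-1/4}}{32},\qquad\Delta=\frac\rho{32},\qquad\tau=\frac\Delta{300Tn},\qquad N=\lceil8n^2/\Delta\rceil,$$
and let $\mathcal D$ be uniform on $[N]$.

**Hard problem instance.** Let $\mathcal T$ be a tree with root $o$. Each node $a$ of depth at most $T$ has children $(a,s,k,i)$, where $s\in\{\pm1\}$, $k\in\{2,3\}$ and $i\in[3T]$. For $v\in\mathbb R^{\mathcal T}$ and $k\in\{2,3\}$, define
$$\Lambda_k(v)=\max_{b=(a,s,k,i)}\Big\{\frac s2v_a-v_b-3\tau\,\mathbf 1[a\ne o]\Big\}.$$
This function is convex and $\frac32$-Lipschitz for $\|\cdot\|_\infty$, and $\Lambda_k(0)=0$.

For $y=(u_0,u_1,u_2,v,x)\in\mathbb R^3\times\mathbb R^{\mathcal T}\times\mathbb R^{T+1}$, let
$$f(y)=-\rho u_0+\max\{f_1(y),f_2(y),f_3(y)\},$$
where
$$f_1=-u_1,\qquad f_2=\Lambda_2(v)-u_2-\Delta,\qquad f_3=\Lambda_3(v)+\max_j(-x_j)-2\Delta.$$

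A *label* is a set $J\subseteq[N]$ of size $n$. Draw independent $N(0,\mathrm{Id}/d)$ vectors $A_0,A_1,A_2$, $V_{z,a}$ for $z\in[N]$ and $a\in\mathcal T$, and $X_{J,j}$ for labels $J$ and $j\in[T+1]$. Each label defines a Gaussian embedding $U_J$, for which $y^J=U_J^\top w$ has coordinates
$$u_k=\langle A_k,w\rangle,\qquad v_a^J=\frac1{\sqrt n}\sum_{z\in J}\langle V_{z,a},w\rangle,\qquad x_j^J=\langle X_{J,j},w\rangle.$$
The loss is
$$\ell_z(w)=\max_Jf(y^J)-\langle V_{z,o},w\rangle+\max_{J\not\ni z}\Big(\frac1{\sqrt{T+1}}\sum_jx_j^J-\Delta\Big)_+.\tag{9}$$
Ties are broken by fixed orders. In the first term we order by the piece of $f$, and then by the label.

**The ideal run.** With probability at least $0.99$ the examples are distinct, so they form a label $S$. Fix such a sample and the learner's coins, and write $y=y^S$.

In the *ideal run*, each query is answered with the first maximizing piece of $f(y)-v_o/\sqrt n$ under the embedding $U_S$. This run depends only on $U_S$. It is therefore independent of each of the following Gaussian vectors:

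- $V_{z,a}$ for $z\notin S$;
- $V_{z,a}-\frac1n\sum_{z'\in S}V_{z',a}$ for $z\in S$;
- $X_{J,j}$ for $J\ne S$.

**The good event.** Let $w^*=A_0/\|A_0\|$. Consider the following events.

1. $\|A_0\|\ge\frac12$ and $\|V_{z,o}\|\le2$ for all $z$. Also $\|U_Jg\|\le2\|g\|$ for all $J$, whenever $g$ is a basis vector, a slope of $f$, or $\sum_je(x_j)$.
2. At $w^*$, all coordinates of all $y^J$ other than $u_0$, and all $\langle V_{z,o},w^*\rangle$, are at most $\sqrt n\,\tau$ in absolute value.
3. The conclusion of Lemma 1 holds for the ideal run.
4. At each of the $T+1$ points $w$ of the ideal run, for all $z$, $a$, $j$ and $J\ne S$,
$$\Big|\langle V_{z,a},w\rangle-\mathbf 1[z\in S]\frac{v_a}{\sqrt n}\Big|\le\tau,\qquad|x_j^J|\le\tau\sqrt{|J\setminus S|}.\tag{10}$$

The number of coordinates and the number of pieces of $f$ are both $\exp(O(T\log 2T))$. There are at most $N^n$ labels, and at most $(nN)^h$ of them satisfy $|J\setminus S|=h$. The hypothesis on $d$ makes $d\tau^2$ a large multiple of $T^2\log(2nT)$. By (1), Lemma 1 and union bounds, each event fails with probability at most $0.01$.

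Assume from now on that all four hold. The first makes the losses $8$-Lipschitz.

**The trace of the sample cannot be erased.** At a point of the ideal run, let $y'$ be the vector given by Lemma 1, and put $\nu=\|v'\|_\infty$.

**Lemma 5.** At each point of the ideal run:

(a) $\Lambda_k(v)\ge\max\{-\tau,\ \nu/2-5\tau\}$ for $k=2,3$, and $\max_j(-x_j)\ge-\tau$;

(b) $|u_1|\le6T\sqrt n\,\nu+\tau$ and $|u_2|\le6T\nu+\tau$;

(c) $u_0\le\rho\big(u_1+u_2+\sum_jx_j\big)+(T+4)\tau$.

*Proof.* The negated slope of an answer is $\rho\,e(u_0)+e(v_o)/\sqrt n$ plus one of
$$e(u_1),\qquad e(u_2)+e(v_b)-\tfrac s2e(v_a),\qquad e(x_j)+e(v_b)-\tfrac s2e(v_a).$$
We call these types $1$, $2$ and $3$. An answer of type $k\ge2$ *uses* a node $b=(a,s,k,i)$.

There are at most $T$ earlier answers. So $v'$ is supported on the root and at most $2T$ other nodes, and some $x'_j$ vanishes. The latter gives $\max_j(-x_j)\ge-\tau$.

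Since $3T>2T$, every node of depth at most $T$ has, for each $s$ and $k$, a child $b$ with $v'_b=0$. Applying this to the root gives $\Lambda_k(v)\ge-\tau$.

A term of $\Lambda_k$ with $a\ne o$ and $v'_a=v'_b=0$ is at most $-\frac32\tau$, so it is never selected. By induction, answer $t$ can only use a node of depth at most $t$. Thus $|v'_a|=\nu$ for some node $a$ of depth at most $T$. Choosing a child of $a$ with the matching sign and with $v'_b=0$ gives $\Lambda_k(v)\ge\nu/2-5\tau$. This proves (a).

Now write $y'$ as a combination of the negated slopes. Let $C_k$ be the total coefficient of type $k$, and let $C_0=C_1+C_2+C_3$. Then
$$u'_0=\rho C_0,\qquad u'_1=C_1,\qquad u'_2=C_2,\qquad\sum_jx'_j=C_3,$$
which proves (c).

Let $c_b$ be the total coefficient of the answers using $b$, and put $c_o=C_0/\sqrt n$. Then $v'_a=c_a-\frac12\sum_bs(b)c_b$, where the sum is over the children of $a$. Consequently
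$$3T\nu\ge\|v'\|_1\ge\tfrac12\|c\|_1\ge\tfrac12\big(|C_0|/\sqrt n+|C_2|+|C_3|\big).$$
The last step holds because types $2$ and $3$ use disjoint sets of nodes. Since $|C_1|\le|C_0|+|C_2|+|C_3|$, (b) follows. ∎

**Lemma 6.** The real run coincides with the ideal run.

*Proof.* Consider an ideal query and a label $J\ne S$, and let $h=|J\setminus S|\in[n]$. By (10),
$$\|v^J-(1-h/n)v\|_\infty\le2h\tau/\sqrt n.$$
Convexity, $\Lambda_k(0)=0$ and the Lipschitz bound then give
$$\Lambda_k(v^J)\le\Big(1-\frac hn\Big)\Lambda_k(v)+\frac{3h\tau}{\sqrt n},\qquad\Lambda_k(v^J)\le\frac32\nu+5\sqrt n\,\tau.\tag{11}$$
We claim that $f_2(y^J)$ and $f_3(y^J)$ are strictly smaller than $\max_kf_k(y)$. Each of the following cases uses (10), (11) and Lemma 5.

For $f_2(y^J)$:

- If $\nu\ge20\sqrt n\,\tau$, then $\Lambda_2(v)\ge5\sqrt n\,\tau$. Hence $f_2(y^J)-f_2(y)\le-2h\tau/\sqrt n<0$.
- Otherwise $|u_1|,|u_2|\le121Tn\tau$ and $\Lambda_2(v^J)\le35\sqrt n\,\tau$. Hence $f_2(y^J)-f_1(y)\le277Tn\tau-\Delta<0$.

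For $f_3(y^J)$:

- If $\nu\ge24n\tau$, then $\Lambda_3(v)\ge7n\tau$. Hence $f_3(y^J)-f_3(y)\le-7h\tau+3h\tau+\sqrt h\,\tau+\tau<0$.
- Otherwise $|u_2|\le145Tn\tau$ and $\Lambda_3(v^J)\le41n\tau$. Hence $f_3(y^J)-f_2(y)\le188Tn\tau-\Delta<0$.

This proves the claim. As $-\rho u_0$ and $f_1$ do not depend on the label, the first term of (9) has the same value and selected subgradient as $f(U_S^\top w)$.

The second term of (9) averages over $S$ to $-v_o/\sqrt n$. For $z\in S$, the third term involves only labels $J\ne S$. It vanishes near the query by (10), since $\sqrt{(T+1)n}\,\tau<\Delta$. The real and ideal answers are therefore equal, and the lemma follows by induction. ∎

**Completing the proof of Theorem 3.** We bound the three terms of the population risk at the output.

By Lemma 5 and $|u_1|,|u_2|\le2$, the first term is at least
$$-\rho u_0+f_3(y)\ge-4\rho^2-\rho^2\sum_jx_j-(T+6)\tau-2\Delta.$$
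By (10) and $\|V_{z,o}\|\le2$, the second term is at least $-\tau-2n/N$.

At least half of all $z\in[N]$ lie outside $S$, and for these we may take $J=S$ in the third term. Since $\rho^2\sqrt{T+1}\le\frac12$, that term contributes at least
$$\frac12\Big(\frac1{\sqrt{T+1}}\sum_jx_j-\Delta\Big)_+\ge\rho^2\sum_jx_j-\frac\Delta2.$$
Adding the three bounds gives $F(w_{T+1})\ge-4\rho^2-3\Delta$.

At $w^*$ we have $u_0\ge\frac12$. By event 2, $f_2$ and $f_3$ are negative for every label and the third term of (9) vanishes. Hence
$$F(w^*)\le-\rho/2+2\sqrt n\,\tau\le-\rho/2+\Delta.$$
With probability at least $0.95$, the excess risk is therefore at least $\rho/2-4\rho^2-4\Delta\ge\rho/4$. Fix the Gaussian vectors by averaging, as in Section 3.1, and divide the losses by $8$. The expected excess risk is at least $0.95\rho/32\ge T^{-1/4}/1200$. ∎

## A Supplementary Lemmas

*Proof of Lemma 1.* Fix $t$ and a sequence of $t$ pieces. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the span of their slopes. When these pieces are used as answers, $w_{t+1}$ is a function of $U\Pi$, which is independent of $U(\mathrm{Id}-\Pi)$.

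Take $y'=\Pi U^\top w_{t+1}$. For a basis vector $e$, the corresponding coordinate of $U^\top w_{t+1}-y'$ is $\langle U(\mathrm{Id}-\Pi)e,\,w_{t+1}\rangle$. By (1), it exceeds $\tau$ in absolute value with probability at most $2e^{-d\tau^2/2}$. A union bound over $t$, the sequence and the coordinate completes the proof. ∎

*Proof of Lemma 2.* Let $\chi_z\in\{0,1\}^m$ list the $z$-th entries of the spanning vectors. Every $\omega\in R$ has the form $\omega_z=\langle\zeta,\chi_z\rangle$ for some $\zeta\in\mathbb R^m$. Injectivity says that each $\chi_z$ is a linear combination of the vectors $\chi_{z'}$, $z'\in E$.

There are only finitely many pairs consisting of a subset of $\{0,1\}^m$ and a vector of $\{0,1\}^m$ in its span. Fix a representation for each pair, and let $\Gamma\ge1$ bound the $\ell_1$-norms of their coefficient vectors. ∎

## B Supplement to Section 3

### B.1 Proof of Theorem 2 (upper bound via localization)

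Set
$$\alpha=\max\big\{4T^{-\frac12+2^{-m-1}},\sqrt{2/n}\big\},\qquad Q=\frac{\alpha\sqrt T}4,\qquad\lambda_j=\frac{4^{j+1}Q^{2^j}}{\alpha T}.$$
Then $Q\ge1$ and $Q^{2^m}\ge\sqrt T$, so
$$\lambda_1=\alpha,\qquad\frac{\lambda_{j+1}}{\lambda_j^2}=\frac{\alpha T}{4^j},\qquad\lambda_j\ge4^{j-1}\alpha,\qquad\lambda_m\ge\frac{4^{m+1}}{\alpha\sqrt T}.\tag{12}$$
Choose disjoint batches $B_1,\dots,B_m$ of sizes $n_j=\lceil2^{-j-1}n\rceil\ge2^{-j}/\alpha^2$. This is possible since $n\ge2m$.

**Algorithm.** Start from $\bar w_0=0$. For $j=1,\dots,m$:

1. Define $G_j(w)=F_{B_j}(w)+\frac{\lambda_j}2\|w-\bar w_{j-1}\|^2$ and $\mathcal W_j=\{w\in\mathcal W:\|w-\bar w_{j-1}\|\le1/\lambda_j\}$.
2. Run $T_j=\lfloor2^{-j}T\rfloor$ steps of projected subgradient descent on $G_j$ over $\mathcal W_j$, with step size $2/(\lambda_j(t+1))$ at step $t$.
3. Let $\bar w_j$ be the average of the iterates with weights proportional to $t$. If $T_j=0$, let $\bar w_j=\bar w_{j-1}$.

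Output $\bar w_m$. The total number of queries is at most $T$.

**Optimization error.** Let $\hat w_j$ minimize $G_j$ over $\mathcal W$. Strong convexity and the Lipschitz bound imply $\hat w_j\in\mathcal W_j$. On $\mathcal W_j$, the subgradients of $G_j$ have norm at most $2$.

For a $\lambda$-strongly convex function with subgradients bounded by $L$, $t$ steps of the method above give suboptimality at most $2L^2/(\lambda(t+1))$ ([LSB12]; [Bub15, Theorem 3.9]). By strong convexity,
$$\|\bar w_j-\hat w_j\|^2\le\frac{16}{\lambda_j^2(T_j+1)}\le\frac{16\cdot2^j}{\lambda_j^2T}.\tag{13}$$
This also holds when $T_j=0$.

**Generalization error.** Condition on the earlier batches. Suppose replacing one example of $B_j$ moves $\hat w_j$ by a distance $\delta$. Adding the two strong convexity inequalities gives $\lambda_j\delta^2\le2\delta/n_j$, so $\delta\le2/(\lambda_jn_j)$.

The expected generalization gap is at most the largest change in loss under such a replacement [BE02]. Hence, for any $u\in\mathcal W$ determined by the earlier batches,
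$$\mathbb E\,F(\hat w_j)\le F(u)+\frac{\lambda_j}2\|u-\bar w_{j-1}\|^2+\frac2{\lambda_jn_j}.\tag{14}$$

**Combining the phases.** Let $\hat w_0$ minimize $F$ over $\mathcal W$. Apply (14) with $u=\hat w_{j-1}$, sum over $j$, and use $F(\bar w_m)\le F(\hat w_m)+\|\bar w_m-\hat w_m\|$. With (13), this gives
$$\mathbb E\,F(\bar w_m)-F(\hat w_0)\le\frac{\lambda_1}2+\sum_{j=1}^{m-1}\frac{8\cdot2^j\lambda_{j+1}}{\lambda_j^2T}+\sum_{j=1}^m\frac2{\lambda_jn_j}+\frac{4\cdot2^{m/2}}{\lambda_m\sqrt T}.$$
By (12), the four terms are at most $\alpha/2$, $8\alpha$, $8\alpha$ and $\alpha$. Their sum is at most $18\alpha$. ∎

## C Supplement to Section 4

### C.1 Proof of Proposition 4 (upper bound via noisy gradient descent)

Start at $w_1=0$. Let $w_{t+1}$ be the projection onto $\mathcal W$ of $w_t-(g_t+\zeta_t)/\sqrt{2T}$, where $g_t$ is the full-batch subgradient at $w_t$ and $\zeta_t\sim N(0,\mathrm{Id}/d)$. Output the average $\bar w$ of $w_1,\dots,w_T$.

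Since $\mathbb E\|g_t+\zeta_t\|^2\le2$, the standard analysis of SGD bounds the expected excess empirical risk by $\sqrt{2/T}$.

Replacing one example changes the full-batch subgradient at any fixed point by at most $2/n$. By the chain rule, the KL divergence between the two trajectories is at most $2dT/n^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{dT}/n$.

Let $\bar w^{(i)}$ be the output when $z_i$ is replaced by an independent copy. Each loss varies by at most $2$ over $\mathcal W$, so
$$\mathbb E\big[F(\bar w)-F_{[n]}(\bar w)\big]=\frac1n\sum_{i=1}^n\mathbb E\big[\ell_{z_i}(\bar w^{(i)})-\ell_{z_i}(\bar w)\big]\le\frac{2\sqrt{dT}}n.$$
Adding the two bounds and using $\mathbb E\min_{\mathcal W}F_{[n]}\le\min_{\mathcal W}F$ proves the proposition. ∎
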